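# LOWER BOUNDS ON STORAGE AND TIME FOR EXACT SEMIALGEBRAIC METHODS FOR DENSE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods that solve a dense linear system of order $n$ exactly, using $S$ real storage cells and semialgebraic operations. The matrix is read-only, and its coefficients may be read adaptively in any order. If there are at most $\kappa n^2$ readings, $\kappa\ge1$, then $S\ge 2^{-C\sqrt\kappa}n^2$ for an absolute constant $C$. Storage $n^{2-\varepsilon}$ therefore requires $\Omega(n^2\log^2n)$ readings. The bound holds even for one component of the solution, and for symmetric positive definite matrices arbitrarily close to the identity. For methods that sweep the matrix in a bounded number of orders, the optimal number of sweeps is found up to a constant factor. For general systems whose coefficients are read only once, the least storage is exactly $\lfloor (n+2)^2/4\rfloor$, which is attained by the implicit $LU$ algorithm of the ABS class.

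*Key words and phrases:* Linear systems, direct methods, ABS methods, finite termination, storage, time-space trade-offs.

## 1. Introduction

Abaffy and Spedicato (1990), extending Abaffy *et al.* (1984), brought the familiar finitely terminating methods for the system

$$Ax=b,\qquad A\in R^{n\times n},\quad b\in R^n,\quad n\ge2, \tag{1.1}$$

into one family, the scaled ABS class. Two of its members have opposite merits. The implicit $LU$ algorithm, in their condensed form, reads each coefficient once but keeps about $n^2/4$ numbers. The Hestenes-Stiefel method keeps a few vectors but reads each coefficient about $n$ times. Their paper ends by asking whether the class contains algorithms that improve on the classical ones. The most attractive improvement would combine the two merits: small storage and a few readings of each coefficient.

We show that no such algorithm exists, either in the scaled ABS class or in the much larger class defined by the following procedure.

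(A) Let $\sigma_0\in R^S$ be a constant vector; set $t=1$.

(B) Choose a position $e_t$ in the data as a function of $t$ and $\sigma_{t-1}$, and read the coefficient $a_{e_t}$.

(C) Set $\sigma_t=\Phi_t(\sigma_{t-1},a_{e_t})\in R^S$.

(D) If $t=T$, output $\Psi(\sigma_T)$; otherwise increase $t$ by one and go to (B).

The functions in (B), (C) and (D) are required only to be *semialgebraic*, meaning that their graphs are defined by finitely many polynomial equations and inequalities. Arithmetic, square roots, comparisons, pivoting and eigenvalue computations are thus allowed, at no charge. Some restriction is necessary, since arbitrary functions could pack the matrix into a single cell. We speak of a *method with $S$ cells and $T$ readings*. It need only give the exact answer on some nonempty open set of data.

Our results are the following.

(i) For general or symmetric $A$, if $T\le\kappa n^2$ with $\kappa\ge1$, then $S\ge2^{-C\sqrt\kappa}n^2$ (Theorem 5.2).

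(ii) If the readings form sweeps in a bounded number of orders, then $\Omega(n^2/S)$ sweeps are necessary. For $Cn\le S\le n^2$ this order is attained on almost all matrices (Theorem 5.3).

(iii) If $A$ is general, the whole solution is required, and each coefficient of $A$ and $b$ is read at most once, then the least value of $S$ is $\lfloor(n+2)^2/4\rfloor$ (Theorem 2.2).

The closest earlier results are of two kinds. Abrahamson (1991) obtained $TS=\Omega(n^3)$, with storage measured in words, for branching programs that solve linear systems over a finite domain. Once a single vector can be stored, this gives no more than $T=\Omega(n^2)$. Quadratic communication bounds for singularity, inversion and linear systems were proved by Chu and Schnitger (1991), Luo and Tsitsiklis (1993) and Li *et al.* (2014). They concern a prescribed division of the data between two processors, and are the antecedents of (ii) for a single order. To our knowledge, no lower bound growing faster than $n^2$ was known for unrestricted reading orders when $S\ge n$. For recent algorithms with small storage see Liu *et al.* (2025); for lower bounds on matrix-vector products see Dereziński *et al.* (2026).

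The proof of (i) uses several known ideas. Abelson (1980) bounded communication by the rank of a matrix of mixed second derivatives. The passage from a reading order to a problem with several parties, and the resulting squared logarithm, come from Alon and Maass (1988) and Babai *et al.* (1992); our random colouring is of the kind used by Beame *et al.* (2003). Andrews and Forbes (2022) showed that polynomial multiples of the determinant degenerate to products of leading minors. Sums of products are bounded here through the geometric rank of Kopparty *et al.* (2020).

These derivative arguments cannot be applied to the solution itself. The gradient of a component of $x$ is determined by $2n$ numbers, so its Hessian has rank at most $2n$. We show instead that, with one more cell, every method also computes an algebraic multiple of $\det A$. We then study that function near matrices of large rank deficiency.

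## 2. Methods that read each coefficient once

We use three standard facts (Bochnak *et al.* (1998)). A semialgebraic function on an open set is analytic and algebraic on a dense open subset. Semialgebraic bijections preserve dimension. A semialgebraic set has the same dimension as its Zariski closure.

THEOREM 2.1. *For any method, every nonempty open set of data contains a ball on which the positions $e_1,\dots,e_T$ are constant and the cells and the output are analytic algebraic functions. On this ball, for $t<t'$, each component of $\sigma_{t'}$ is algebraic over the field generated by $\sigma_t,a_{e_{t+1}},\dots,a_{e_{t'}}$. The same is true of the output, with $t'=T$.*

PROOF. The first statement follows from the first fact, since the positions take finitely many values. Let $u$ be the stated list of generators and $v$ the component in question. Since $v$ is a function of $u$, the image of the ball under $(u,v)$ projects bijectively onto its image under $u$. The two images have equal dimensions, and these are the transcendence degrees of $R(u,v)$ and $R(u)$. ∎

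We always work on such a ball. Analytic functions on it form an integral domain, so the fields just used are well defined.

THEOREM 2.2. *Consider methods that read each coefficient of $(A,b)$ at most once and output $A^{-1}b$ on a nonempty open subset of $R^{n\times(n+1)}$. The least number of cells of such a method is $\lfloor(n+2)^2/4\rfloor$.*

PROOF. Put $M=(A,-b)$ and $y=(x^T,1)^T$, so that $My=0$. Every coefficient must be read, because $x$ depends on it. Let $r=\lfloor n/2\rfloor$, and stop just before the reading that completes a row of $M$ for the $(r+1)$-th time. Let $E$ be the set of positions already read and $\sigma$ the current state.

By Theorem 2.1, each component of $x$ satisfies a separable polynomial equation whose coefficients are polynomials in $\sigma$ and the unread data. Choose $M$ so that the components of $x$ are simple roots of these equations, and so that all entries of $M$ and $x$ are nonzero. Let $X$ be a perturbation supported in $E$ along which the derivative of $\sigma$ vanishes. Implicit differentiation shows that the derivative of $x$ vanishes too. Hence

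$$Xy=0. \tag{2.1}$$

Since $\sigma$ does not depend on the unread coefficients, (2.1) persists, with the same $X$, when these are changed slightly.

Let $\mathcal N$ be the null space of the $r$ complete rows; its dimension is $n+1-r$. Take any vector of $\mathcal N$ near $y$ with last component one. It can be made the null vector of $M$ by slightly changing one unread coefficient in each incomplete row. Such vectors span $\mathcal N$, so $X\mathcal N=0$. It follows that $S$ is at least the rank of the map $X\mapsto X|_{\mathcal N}$ on matrices supported in $E$.

Each complete row contributes $n+1-r$ to this rank. The row lacking one coefficient contributes the same amount, because $\mathcal N$ contains no coordinate vector. Therefore

$$S\ge(r+1)(n+1-r)=\lfloor(n+2)^2/4\rfloor .$$

Conversely, suppose that the leading principal minors of $A$ are nonzero, and read $M$ by rows. After $i$ rows, keep a basis of their null space in the form $\binom{K}{I}$, where $K$ has $i(n+1-i)$ entries. While reading the next row, accumulate its $n+1-i$ products with the basis vectors. Then subtract multiples of the first basis vector from the others so as to annihilate their products, and discard the first vector. This takes $\max_i(i+1)(n+1-i)=\lfloor(n+2)^2/4\rfloor$ cells. ∎

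*Remark 1.* The last procedure is the condensed implicit $LU$ algorithm with zero starting point, which is also the vector method of Purcell (1953). No other order of reading, adaptive or not, saves a single cell.

## 3. Generating a multiple of the determinant

From now on $b\ne0$ is fixed and may be built into the method. The data are either all matrices or all symmetric matrices of order $n$. In the symmetric case $(i,j)$ and $(j,i)$ count as one position. A *solver* is a method that outputs the first component $\varphi(A)$ of $A^{-1}b$ on a nonempty open set of nonsingular matrices in the chosen space. We write $\mathbb C[A]$ for the polynomials on this space and $\mathbb C(A)$ for the rational functions.

Divide the readings of a solver into $m$ consecutive *stages*, and let $E_j$ be the set of positions read in stage $j$. For $1\le j<m$ let $y_j$ be the list of cells at the end of stage $j$. Let $y_0$ be empty and $y_m=(\varphi)$.

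THEOREM 3.1. *There are nonzero algebraic functions $h_1,\dots,h_m$ with the following properties, where $z_j=(y_j,h_j)$ and $z_0$ is empty.*

(a) *Each component of $z_j$ is algebraic over $\mathbb C(z_{j-1},\,a_e:e\in E_j)$.*

(b) *The minimal polynomial of $F=h_m$ over $\mathbb C(A)$ has the form*

$$u^\nu+c_1(A)u^{\nu-1}+\dots+c_\nu(A), \tag{3.1}$$

*where $c_i$ is a polynomial divisible by $(\det A)^i$, and $c_\nu\ne0$.*

PROOF. Put $h_0=1$. We construct $h_j$ so that $h_j$ and all components of $h_jy_j$ are integral over $\mathbb C[A]$.

By Theorem 2.1, a component $v$ of $y_j$ satisfies an equation

$$p_0v^s+p_1v^{s-1}+\dots+p_s=0,\qquad p_0\neq0,$$

whose coefficients are polynomials in $y_{j-1}$ and the $a_e$, $e\in E_j$. Multiply the equation by a sufficiently high power of $h_{j-1}$, keeping the same notation. By induction all the $p_i$ are then integral. Multiplication by $p_0^{s-1}$ gives a monic equation for $p_0v$, so $p_0v$ is integral as well.

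Let $h_j$ be the product of these leading coefficients $p_0$ over all components $v$. It has the required integrality properties. It is also a polynomial in $z_{j-1}$ and the $a_e$, $e\in E_j$, which proves (a).

Both $F$ and $F\varphi$ are integral over the integrally closed ring $\mathbb C[A]$. Their minimal polynomials therefore have coefficients in this ring. Since $\varphi$ is a nonzero rational function, these coefficients are $c_i$ and $c_i\varphi^i$ respectively. By Cramer's rule, $\varphi=p/\det A$ with $p\ne0$ of degree $n-1$. The determinant is irreducible, on general and on symmetric matrices, so it is prime to $p$. Hence $(\det A)^i$ divides $c_i$. Finally, $c_\nu\ne0$ because $F\ne0$. ∎

The solver may work only on a small set of well conditioned real matrices. The next theorem carries its structure to other regions.

THEOREM 3.2. *There is a nonzero $\Delta\in\mathbb C[A]$ with the following property. Let $A(Y)$ be a holomorphic map from a convex open neighbourhood $\mathcal D$ of the origin into the complexified data space, with $\Delta(A(Y))\ne0$ on $\mathcal D$. Then every root of* (3.1) *at $A(0)$ extends to a holomorphic, nowhere vanishing root $F(Y)$ on $\mathcal D$, called a branch.*

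*With each branch there are holomorphic vectors $z_j(Y)$, $1\le j\le m$, having at most $S+1$ components, the last component of $z_m$ being $F(Y)$. Near $Y=0$, the vector $z_j(Y)$ is a holomorphic function of $z_{j-1}(Y)$ and the $a_e(Y)$, $e\in E_j$.*

PROOF. For each component $v$ of each $z_j$, take its minimal equation over the field in Theorem 3.1(a) and clear denominators. We obtain a polynomial relation $P_v=0$ with $\partial P_v/\partial v\ne0$.

All the components together generate a finite extension of $\mathbb C(A)$. Let $\alpha$ be a primitive element. By taking a common denominator, choose $\Delta$ so that:

- the minimal polynomial of $\alpha$ has its coefficients, and the inverse of its discriminant, in $\mathbb C[A][1/\Delta]$;
- the ring $\mathcal R=\mathbb C[A][1/\Delta][\alpha]$ contains all the components $v$, all the $(\partial P_v/\partial v)^{-1}$, and $1/F$.

Along $A(Y)$ the roots of the minimal polynomial of $\alpha$ are distinct. They are therefore holomorphic on the simply connected set $\mathcal D$. Each root defines a homomorphism from $\mathcal R$ to the holomorphic functions on $\mathcal D$.

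The characteristic polynomial of multiplication by $F$ in $\mathcal R$ is a power of (3.1), so the images of $F$ exhaust the roots of (3.1). Each homomorphism preserves the relations $P_v=0$ and maps $F$ and $\partial P_v/\partial v$ to functions without zeros. The implicit function theorem gives the last assertion. ∎

## 4. Behaviour near matrices of large rank deficiency

Let $d\ge3$ and $\ell\ge1$ be integers, and put $k=d\ell$. Divide $1,\dots,k$ into consecutive blocks $J_1,\dots,J_d$ of length $\ell$, with $J_{d+1}=J_1$.

Let $Y=(Y_1,\dots,Y_d)$ consist of complex $\ell\times\ell$ matrices. Let $Z_i$ be the symmetric matrix of order $k$ with $Y_i$ in block $(J_i,J_{i+1})$, with $Y_i^T$ in block $(J_{i+1},J_i)$, and with zeros elsewhere. Put

$$Z=Z_1+\dots+Z_d,\qquad \mathcal D=\{Y:\|Z\|_2<1/2\}.$$

Denote by $\pi_1(Y),\dots,\pi_k(Y)$ the pivots of Gaussian elimination on $I+Z$. On $\mathcal D$ they are holomorphic, bounded, and bounded away from zero. Their powers are defined using $\log\pi_a(0)=0$.

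THEOREM 4.1. *Let $G_1,\dots,G_d$ be sets of positions above the diagonal, not necessarily disjoint, each with at least $2nk$ elements. Then there are rational numbers $\lambda_1,\dots,\lambda_k\ge1$ and, for every small $\tau>0$, an affine map $A_\tau(Y)$ such that:*

(a) *$Y_i$ affects only the positions in $G_i$;*

(b) *$\Delta(A_\tau(Y))\ne0$ on $\mathcal D$;*

(c) *for suitable branches $F_\tau$, uniformly on $\mathcal D$ as $\tau\to0$,*

$$F_\tau(Y)/F_\tau(0)\longrightarrow\prod_{a=1}^k\pi_a(Y)^{\lambda_a}. \tag{4.1}$$

PROOF. The assumption implies $k<n$. We use the parametrization

$$\mathcal A(\xi,t)=L\begin{pmatrix}B&0\\0&\operatorname{diag}(t)\end{pmatrix}U,\qquad \xi=(B,L,U),\quad t\in\mathbb C^k. \tag{4.2}$$

Here $B$ has order $n-k$. The matrices $L$ and $U^T$ are unit lower triangular, with leading block of order $n-k$ equal to the identity. In the symmetric case we take $B=B^T$ and $U=L^T$. The parameter $\xi$ ranges over an affine space, and the image of (4.2) is dense in the complexified data space.

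Fix numbers $1<\omega_1<\dots<\omega_k<2$ that are linearly independent over the rationals. For a nonzero polynomial $P$, expand $P(\mathcal A(\xi,t))$ in monomials $t^\gamma$. Among those with a nonzero coefficient, exactly one minimizes $\omega^T\gamma$. Denote its exponent by $\gamma(P)$ and its coefficient by $P_*(\xi)$.

*Choice of the base point.* Let $\Pi_\xi(X)$ be the trailing block of order $k$ of $L^{-1}XU^{-1}$. We claim that, for some $\xi$, the matrices $X$ of the data space supported in $G_i$ are mapped onto all matrices of order $k$, or onto all symmetric ones in the symmetric case.

The set $G_i$ has $k$ rows containing at least $k$ positions each, since otherwise $|G_i|<2nk$. Choose a $k\times n$ matrix $W=(w_1,\dots,w_n)$ in which any $k$ columns are independent and the last $k$ columns form the identity. Let $W$ be the last $k$ rows of $L^{-1}$, and take $U=L^T$. Position $(p,q)$ is mapped to $w_pw_q^T$, or to $w_pw_q^T+w_qw_p^T$ in the symmetric case. The vectors $w_p$ of the chosen rows form a basis, and for each such row the corresponding $w_q$ span $\mathbb C^k$. This proves the claim.

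Surjectivity is a Zariski open condition. We can thus fix $\xi^0=(B,L,U)$ at which it holds for all $i$, and at which $\det B$, $\Delta_*$ and $(c_s)_*$, for every nonzero $c_s$, are all different from zero. Let $R_i$ be a linear right inverse of $\Pi_{\xi^0}$ with values supported in $G_i$. Define

$$\Lambda=\operatorname{diag}(\tau^{\omega_a/2}),\qquad A_\tau(Y)=\mathcal A\big(\xi^0,(\tau^{\omega_a})_a\big)+\sum_{i=1}^dR_i(\Lambda Z_i\Lambda). \tag{4.3}$$

Property (a) holds by construction.

*Limits of polynomials.* Uniformly on $\mathcal D$,

$$L^{-1}A_\tau(Y)U^{-1}=\begin{pmatrix}B+O(\tau^{\omega_1})&O(\tau^{\omega_1})\\O(\tau^{\omega_1})&\Lambda(I+Z)\Lambda\end{pmatrix}.$$

Since $2\omega_1>\omega_k$, the Schur complement of the leading block is $\Lambda(I+Z+o(1))\Lambda$. Factor its middle term as $L'\operatorname{diag}(\pi_a+o(1))U'$, with bounded unit triangular factors. Because the $\omega_a$ increase, $\Lambda L'\Lambda^{-1}$ and $\Lambda^{-1}U'\Lambda$ both tend to $I$. Consequently

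$$A_\tau(Y)=\mathcal A\Big(\xi^0+o(1),\ \big(\tau^{\omega_a}(\pi_a(Y)+o(1))\big)_a\Big).$$

For each nonzero polynomial $P$ it follows that, uniformly on $\mathcal D$,

$$\tau^{-\omega^T\gamma(P)}P(A_\tau(Y))\longrightarrow P_*(\xi^0)\,\pi(Y)^{\gamma(P)}. \tag{4.4}$$

Taking $P=\Delta$ proves (b).

*Limit of a branch.* Among the nonzero coefficients $c_s$ of (3.1), choose one minimizing $\omega^T\gamma(c_s)/s$, and put $\lambda=\gamma(c_s)/s$. By rational independence, all minimizers give the same $\lambda$. We have $\det\mathcal A=t_1\cdots t_k\det B$, and $(\det A)^s$ divides $c_s$. Hence $\lambda_a\ge1$ for every $a$.

Divide the roots of (3.1) at $A_\tau(Y)$ by $\tau^{\omega^T\lambda}\pi(Y)^\lambda$. By (4.4), the resulting numbers are the roots of a monic polynomial whose coefficients converge uniformly to constants. These constants are $(c_s)_*(\xi^0)\ne0$ for the minimizers $s$, and zero for the other indices. The limiting polynomial therefore has a root $\zeta\ne0$.

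For small $\tau$, all the scaled roots lie in arbitrarily small disjoint discs about the distinct limiting roots, and each disc contains at least one of them. Choose a branch whose scaled value at $Y=0$ lies in the disc about $\zeta$. By connectedness it stays in that disc throughout $\mathcal D$. Its scaled value thus tends uniformly to $\zeta$, which proves (c). ∎

THEOREM 4.2. *Let $G_1,\dots,G_d$ be as in Theorem* 4.1. *If each of the sets $E_1,\dots,E_m$ is disjoint from at least one $G_i$, then*

$$m(S+1)\ge2^{-d-1}\ell^2. \tag{4.5}$$

PROOF. Let $g(Y)$ be holomorphic near zero and let $H\subseteq\{1,\dots,d\}$. Write $[g]_H$ for the part of its Taylor series that has degree one in each $Y_i$, $i\in H$, and degree zero in the others. For the full set write $[g]$. We compute in two ways with the multilinear form

$$Q_\tau=\big[\log(F_\tau/F_\tau(0))\big].$$

Let $z_j(Y)$ be the vectors that Theorem 3.2 associates with $F_\tau$. Suppose that $g$ is a holomorphic function of $z_{j-1}$ and the $a_e$, $e\in E_j$. Near zero we can write

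$$g=g_0+\sum_s\big(z_{j-1,s}-z_{j-1,s}(0)\big)u_s,$$

where the $u_s$ are holomorphic and $g_0$ is obtained by fixing $z_{j-1}$ at its value at zero. By the assumption on $E_j$, the function $g_0$ is independent of some $Y_i$. Hence $[g_0]=0$, and

$$[g]=\sum_su_s(0)[z_{j-1,s}]+\sum_s\sum_H[z_{j-1,s}]_H\,[u_s]_{H^c}, \tag{4.6}$$

where $H$ ranges over the nonempty proper subsets.

Apply (4.6) to $\log(F_\tau/F_\tau(0))$ with $j=m$. Then apply it successively to the terms $[z_{j-1,s}]$, down to $j=1$, where the sums are empty. Collecting terms gives

$$Q_\tau=\sum_{j<m}\sum_s\sum_H[z_{j,s}]_H\,v_{j,s,H}, \tag{4.7}$$

with $v_{j,s,H}$ multilinear in the $Y_i$, $i\notin H$. There are at most $\rho=2^dm(S+1)$ products in (4.7). In each product, one factor does not involve $Y_d$ and is homogeneous of positive degree. Thus there are at most $\rho$ homogeneous equations in $Y_1,\dots,Y_{d-1}$ that force $Q_\tau$ to vanish for every $Y_d$.

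On the other hand, (4.1) and Cauchy's estimates give $Q_\tau\to Q=[\sum_a\lambda_a\log\pi_a]$. Each $\pi_a$ is a ratio of consecutive leading minors of $I+Z$. Expanding their logarithms in traces of powers, we find that the part of degree $d$ of $\sum_a\lambda_a\log\pi_a$ is

$$\frac{(-1)^{d-1}}{d}\sum_{a_1,\dots,a_d}\lambda_{\max(a_1,\dots,a_d)}Z_{a_1a_2}Z_{a_2a_3}\cdots Z_{a_da_1}.$$

A term that uses each $Y_i$ exactly once goes round the cycle $J_1,\dots,J_d$, from one of $d$ starting points and in one of two directions. Its largest index lies in $J_d$. Therefore

$$Q=2(-1)^{d-1}\operatorname{tr}(Y_1\cdots Y_{d-1}\Gamma Y_d),\qquad\Gamma=\operatorname{diag}(\lambda_a:a\in J_d). \tag{4.8}$$

The matrix $\Gamma$ is nonsingular. So $Q$ vanishes for every $Y_d$ precisely on the cone

$$\mathcal V=\{(Y_1,\dots,Y_{d-1}):Y_1\cdots Y_{d-1}=0\}.$$

Divide $\mathcal V$ according to the ranks $r_i$ of $Y_1\cdots Y_i$, where $\ell=r_0\ge r_1\ge\dots\ge r_{d-1}=0$. Given the preceding factors, the condition on $Y_i$ says that a matrix of size $r_{i-1}\times\ell$, which is a surjective linear function of $Y_i$, has rank $r_i$. This condition has codimension $(r_{i-1}-r_i)(\ell-r_i)$. Every piece of $\mathcal V$ therefore has codimension

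$$\sum_{i=1}^{d-1}(r_{i-1}-r_i)(\ell-r_i)\ge\int_0^\ell(\ell-r)\,dr=\ell^2/2.$$

Suppose that $\rho<\ell^2/2$. Then some complex linear subspace of dimension $\rho+1$ meets $\mathcal V$ only at zero. For each $\tau$, the at most $\rho$ homogeneous equations found above have a common solution on the unit sphere of this subspace. A limit point of these solutions as $\tau\to0$ belongs to $\mathcal V$, which is a contradiction. Hence $\rho\ge\ell^2/2$, and (4.5) follows. ∎

## 5. Relations between storage and the number of readings

It remains to find the sets $G_i$ for an arbitrary reading order. For $\kappa\ge1$ put

$$d=\lceil\sqrt\kappa\,\rceil+2,\qquad\theta=2^{-16\sqrt\kappa},\qquad\eta=\frac{\theta}{512\kappa d}. \tag{5.1}$$

THEOREM 5.1. *Let $\mathcal E$ be a finite family of sets of positions, each of size at most $\eta n^2$, whose sizes have sum at most $\kappa n^2$. Suppose that a solver has $m$ stages, each of which reads only positions in one member of $\mathcal E$. Then*

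$$m(S+1)\ge2^{-d-1}\Big(\frac{\theta n}{64d}\Big)^2. \tag{5.2}$$

PROOF. Call a position above the diagonal *light* if it lies in at most $8\kappa$ members of $\mathcal E$. There are at least $n^2/4$ positions above the diagonal, so at least $n^2/8$ are light.

Colour the members of $\mathcal E$ independently and uniformly with $d$ colours. Let $G_i$ consist of the light positions that lie in no member of colour $i$. Every stage then avoids some $G_i$. Since $(1-1/d)^{8\kappa}\ge4^{-8\kappa/d}\ge\theta$, the expectation $\mu$ of $|G_i|$ is at least $\theta n^2/8$.

The events $e\in G_i$ and $e'\in G_i$ are independent unless $e$ and $e'$ lie in a common member. For a light position $e$ there are at most $8\kappa\eta n^2$ such positions $e'$. The variance of $|G_i|$ is therefore at most $8\kappa\eta n^2\mu$. By Chebyshev's inequality,

$$\Pr(|G_i|<\mu/2)\le\frac{32\kappa\eta n^2}{\mu}\le\frac1{2d}.$$

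Hence some colouring gives $|G_i|\ge\theta n^2/16$ for every $i$.

Put $\ell=\lfloor\theta n/(32d)\rfloor$. If $\ell=0$, the right side of (5.2) is less than one and there is nothing to prove. Otherwise $\ell\ge\theta n/(64d)$ and $|G_i|\ge2nd\ell$, so Theorem 4.2 applies. ∎

We can now prove the main result.

THEOREM 5.2. *There is an absolute constant $C$ such that every solver, for general or symmetric matrices, with $S$ cells and $T\le\kappa n^2$ readings, $\kappa\ge1$, satisfies*

$$S\ge2^{-C\sqrt\kappa}\,n^2. \tag{5.3}$$

*In particular, if $S\le n^{2-\varepsilon}$ and $\varepsilon\log_2n>C$, then*

$$T\ge(\varepsilon/C)^2\,n^2(\log_2n)^2. \tag{5.4}$$

PROOF. The quantities $\kappa$, $d$, $2^d$, $1/\theta$ and $1/\eta$ are all at most $2^{O(\sqrt\kappa)}$. Also $S\ge1$, because $\varphi$ is not constant. If $\eta n^2<1$, then (5.3) is immediate.

Otherwise, cut the readings into stages of length $\lfloor\eta n^2\rfloor$, the last one possibly shorter. There are at most $\lceil2\kappa/\eta\rceil$ stages. Apply Theorem 5.1 with $\mathcal E=\{E_1,\dots,E_m\}$ to obtain (5.3). Taking $\kappa=\max(1,T/n^2)$ gives (5.4). ∎

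*Remark 2.* The open set on which the solver works is arbitrary. It may consist of symmetric positive definite matrices with condition numbers as close to one as we please.

*Remark 3.* A binary arithmetic operation uses at most two coefficients of $A$. Thus (5.4), divided by two, also bounds the number of operations of a program with this storage, whether or not it uses fast matrix multiplication.

For methods that traverse the matrix in a regular way the optimal order can be determined. Fix $r$ linear orderings of the positions, for instance by rows, by columns and by blocks. A *sweep* is a run of consecutive readings that is monotone, forwards or backwards, in one of these orderings. A sweep may omit positions.

THEOREM 5.3. *The following statements hold for general and for symmetric matrices, with an absolute constant $C$.*

(a) *If a solver with $S$ cells makes at most $N$ sweeps in $r$ given orderings, then $NS\ge2^{-C\sqrt r}n^2$.*

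(b) *For $Cn\le S\le n^2$ and any one ordering, there is a method with $S$ cells and at most $Cn^2/S$ sweeps that outputs $A^{-1}b$ for almost every $A$.*

PROOF. For (a), take $\kappa=r$ in (5.1). As before we may assume $\eta n^2\ge1$. Cut each ordering into intervals of length $\lfloor\eta n^2\rfloor$, the last one possibly shorter, and let $\mathcal E$ consist of all these intervals. Each sweep splits into at most $\lceil2/\eta\rceil$ stages, each contained in an interval. Theorem 5.1 gives the assertion.

Part (b) is the usual block Krylov construction (O'Leary (1980), Coppersmith (1994)), which we recall for completeness. Let $1\le s\le n$, $q=\lceil n/s\rceil$ and $M=A^TA$. Partition the indices into $s$ sets of size at most $q$, and let the columns of $V$ be their indicator vectors. The matrix

$$K=(V,MV,\dots,M^{q-1}V)$$

has rank $n$ when $A$ is diagonal with distinct positive entries. It therefore has rank $n$ for almost every $A$ in either space.

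One sweep multiplies an $n\times s$ matrix by $A$ or $A^T$. With $O(q)$ sweeps and $O(ns)$ cells we can thus form $V^TM^jV$ for $j<2q$, and $V^TM^jA^Tb$ for $j<q$. These data determine the solution $y$ of least norm of

$$K^TMKy=K^TA^Tb.$$

Then $x=Ky$, and Horner's rule evaluates it in $O(q)$ further sweeps. Choose $s$ proportional to $S/n$. ∎

## 6. Final remarks and conclusions

No exact semialgebraic method for dense systems combines storage $o(n^2)$ with a bounded average number of readings per coefficient. This applies to every semialgebraic choice of parameters in the scaled ABS class, and equally to methods outside the class. The two classical members are optimal in precise senses. Implicit $LU$ has the least storage among methods that read a general system once. The Hestenes-Stiefel method makes, up to a constant factor, the fewest sweeps among solvers for positive definite systems that use $O(n)$ cells and a bounded number of orderings.

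Exactness is essential. Near the identity, a stationary iteration reaches any fixed accuracy in a bounded number of sweeps with $O(n)$ cells. The bounds therefore measure the cost of finite termination itself.

For unrestricted reading orders a gap remains. With storage of order $n$ we have proved that $\Omega(n^2\log^2n)$ readings are necessary, while Theorem 5.3(b) uses $O(n^3)$. We have not determined whether $TS=\Omega(n^4)$ holds for every reading order.
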